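# HIGH-ACCURACY SEMIDEFINITE OPTIMIZATION NEEDS $\sqrt n\log\frac n\varepsilon$ DETERMINISTIC NEWTON SOLVES, UP TO ORDER $n^2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many Newton systems a deterministic algorithm needs to solve a semidefinite optimization (SDO) problem of order $n$ with $m$ constraints, starting from $X=S=I$. The algorithm sees the constraints only through these systems. Its scalings, right-hand sides, memory and other computations are unrestricted. For large $n$ and a target duality gap $\varepsilon\le n^{-C}$, where $C$ is an absolute constant, the answer is
$$\Theta\Big(\min\Big\{m,\ \tfrac{n(n+1)}2-m,\ \sqrt n\log\tfrac n\varepsilon\Big\}\Big).$$
Thus the classical bound is optimal until it exceeds the cost of learning all the constraints, which can be of order $n^2$. In linear optimization $n/2$ systems always suffice. For kernel-function algorithms, an explicit example extends the worst-case lower bound to every $\varepsilon\le n/4$.

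**Key words:** *semidefinite optimization, kernel function, primal-dual interior point method, lower complexity bound, resisting oracle*

**Mathematics Subject Classification:** *90C22, 90C51, 90C60*

## 1 Introduction

Primal-dual interior point methods (IPMs) solve an SDO problem of order $n$ with $O(\sqrt n\log\frac n\varepsilon)$ Newton systems [7, 15]. Peng, Roos and Terlaky [17] and Bai, El Ghami and Roos [4] showed that the right-hand side of the system can be designed through a kernel function. This brings large-update methods within a factor $\log n$ of the same bound. Zerari, Benterki and Yassine [21] obtained both bounds for SDO with a kernel that combines a logarithmic term and a power term.

Two questions arise from [21]. Its small-update bound is presented as the best one known: can any choice of Newton systems do better? Its analysis carries results from linear optimization (LO) to SDO with unchanged bounds: do the two problems really have the same complexity?

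The published lower bounds known to us concern LO and restrict the behavior of the algorithm. Todd and Ye [20] proved that a class of long-step methods needs $\Omega(n^{1/3})$ iterations. Deza, Nematollahi and Terlaky [9] came within logarithmic factors of $\sqrt n$ for methods that follow the central path closely. Allamigeon et al. [2, 3] obtained exponential bounds, at very high accuracy, for trajectories in a neighborhood of a central path. None of these results applies to an algorithm that uses its Newton systems freely. Indeed, such an algorithm solves any LO problem exactly with $n/2$ systems (Lemma 3.1). Lower bounds against unrestricted algorithms are known for linear equations accessed by matrix-vector products [6, 8, 13], but in our setting a whole linear solve costs one query.

We answer both questions for deterministic algorithms that access the constraints only through Newton systems. Let $N=n(n+1)/2$. For large $n$ and $\varepsilon\le n^{-C}$, the optimal number of systems is
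$$\Theta\Big(\min\Big\{m,\ N-m,\ \sqrt n\log\frac n\varepsilon\Big\}\Big) \tag{1.1}$$
(Theorem 5.4). When $m$ and $N-m$ are of order $n^2$, the classical bound is therefore optimal down to $\varepsilon=\exp(-n^{3/2})$. For LO it cannot be optimal much beyond $\varepsilon=\exp(-\sqrt n)$. In particular, (1.1) cannot be proved by embedding a hard LO problem.

The proof constructs a resisting oracle in the sense of Nemirovski and Yudin [13]. Each answer uses up four directions of $\mathbb R^n$ and costs a factor $1+O(n^{-1/2})$ in accuracy, so the directions run out after $O(n)$ answers. The main step is to recover them. We arrange that $\Theta(n)$ consecutive answers are compatible with one primal and one dual matrix of rank one. A congruence then stores these answers in two rows of the matrix variable, and the remaining directions can be used again.

Several ingredients have precedents. A Schur complement reduction between queries appears in [6], and the Cayley transform in Lemma 4.1 goes back to Minty [12]. Low-rank solutions of few semidefinite constraints were studied by Barvinok [5] and Pataki [16]. Our nondegeneracy estimate is a quantitative form of the notion in [1]. The example of Section 6 combines the chain construction of first-order complexity theory [14] with invariant subalgebras, as in [18].

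Section 2 fixes the notation, and Section 3 describes the class of algorithms. Section 4 constructs the oracle for $\Theta(n)$ queries. Section 5 repeats this construction and proves (1.1). Section 6 gives the explicit example, and Section 7 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

The space $\mathbb S^n$ of symmetric matrices carries the inner product $\langle X,S\rangle=X\bullet S=\operatorname{Tr}(XS)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The orthogonal projection onto a subspace $Y$ is $\Pi_Y$.

For a subspace $Y\subseteq\mathbb R^n$, $\mathbb S(Y)$ is the space of symmetric matrices with range in $Y$. The *compression* to $Y$ is the orthogonal projection onto $\mathbb S(Y)$. For symmetric $Z$ we put $|Z|=(Z^2)^{1/2}$, and for $B\succeq0$ we put $\|z\|_B=(z^\top Bz)^{1/2}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

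### 2.2 Preliminaries

An SDO problem with a known point on its central path can be scaled so that this point is $X=S=I$. Let $A_1,\dots,A_m$ be the linearly independent constraint matrices, $1\le m<N$, and let $L=\{Z:A_i\bullet Z=0\text{ for all }i\}$. The primal and dual problems become
$$\min\{\operatorname{Tr}X:\ X\in I+L,\ X\succeq0\},\qquad \max\{n-\operatorname{Tr}S:\ S\in I+L^\perp,\ S\succeq0\}. \tag{2.1}$$
Both are strictly feasible, so they attain a common optimal value. A feasible pair has duality gap $X\bullet S=\operatorname{Tr}X+\operatorname{Tr}S-n$.

A *query* on a Euclidean space $E$ is a pair $(H,R)$, where $R\in E$ and $H$ is a linear operator with $\langle Z,HZ\rangle>0$ for $Z\ne0$. We do not require $H$ to be self-adjoint. The associated *Newton system*
$$H\Delta X+\Delta S=R,\qquad \Delta X\in L,\quad \Delta S\in L^\perp, \tag{2.2}$$
has a unique solution, called the *answer*.

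For example, let $D\succ0$ satisfy $D^{-1}XD^{-1}=DSD=\sqrt\mu\,V$. The Nesterov–Todd direction for a kernel function $\psi$, as used in [21], is the answer to
$$HZ=D^{-2}ZD^{-2},\qquad R=-\sqrt\mu\,D^{-1}\psi'(V)D^{-1}. \tag{2.3}$$
The HKM directions, the primal and dual logarithmic barrier directions, and their higher-order correctors also have the form (2.2).

## 3 Generic Newton-System Algorithm for SDO

We consider all deterministic algorithms of the following form.

```
Input: n, m and an accuracy parameter ε > 0;
begin
    for k = 1, ..., T do
        choose a query (H, R) as any function of the earlier answers;
        obtain the solution (ΔX, ΔS) of (2.2);
    end
    return a pair (X, S), as any function of the answers;
end.
```

Each right-hand side counts as one system. Let $\mathcal T(n,m,\varepsilon)$ be the least $T$ for which such an algorithm returns a feasible pair with $X\bullet S\le\varepsilon$ for every $L$ of codimension $m$.

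**Lemma 3.1.** *For $0<\varepsilon\le n/2$ we have $\mathcal T(n,m,\varepsilon)=O(\sqrt n\log\frac n\varepsilon)$ and*
$$1\le\mathcal T(n,m,\varepsilon)\le\min\{m,N-m\}.$$
*For the analogous LO problem in $n$ variables, $\min\{m,n-m\}$ systems suffice.*

*Proof.* The first bound is that of small-update IPMs [7, 15, 21]. Without queries, the only pair feasible for all $L$ is $(I,I)$, so $\mathcal T\ge1$.

For the bound $m$, maintain a subspace $W\subseteq L^\perp$, initially zero. Compute an optimal pair $(X,S)$ of (2.1) with $W^\perp$ in place of $L$. Then $S$ is feasible for the true problem and $X\bullet S=0$. If $\dim W=m$, stop. Otherwise make the query $(\mathrm{id},X-I)$. If $\Delta S=0$, then $X$ is feasible and we stop. If not, then $\Delta S\bullet(X-I)=\|\Delta S\|^2>0$, so $\Delta S\notin W$ and we add it to $W$.

Exchanging the primal and the dual gives the bound $N-m$. The same argument applies to LO. □

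For the lower bound, an oracle answers the queries before $L$ is fixed. A *position* is a pair $(U,W)$ of mutually orthogonal subspaces. The oracle may answer $(H,R)$ by any $(u,w)$ such that $Hu+w=R$ and $(U+\mathbb Ru,W+\mathbb Rw)$ is a position, and this becomes the new position. It may also enlarge the position voluntarily. All its answers are correct for every $L$ with
$$U\subseteq L\subseteq W^\perp .$$

The next lemma eliminates the part of $L$ that is already known.

**Lemma 3.2.** *Let $(U,W)$ be a position in $E$. Let $\phi$ be an injective linear map from a Euclidean space $F$ to $E$ such that $W^\perp$ is the direct sum of $U$ and $\phi F$. For every query $(H,R)$ on $E$ there is a query $(H',R')$ on $F$ with the following property. Whenever $H'a+b=R'$, there is a unique pair $(u,w)$ with*
$$Hu+w=R,\qquad u\in\phi a+U,\qquad w\in U^\perp,$$
*and it satisfies $\phi^*w=b$ and $\langle u,w\rangle=\langle a,b\rangle$. In particular, $(u,w)$ is an admissible answer if $a\perp b$.*

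*Proof.* Since $H$ is positive on $U$, for each $a$ there is a unique $u\in\phi a+U$ with $w=R-Hu\in U^\perp$. The map $a\mapsto\phi^*w$ is affine, and we write it as $R'-H'a$. Let $u^0$ be the vector obtained from $a$ when $R=0$. Then $H'a=\phi^*Hu^0$ and $Hu^0\perp U$. Hence $\langle a,H'a\rangle=\langle u^0,Hu^0\rangle>0$ for $a\ne0$. Finally, $\langle u,w\rangle=\langle\phi a,w\rangle=\langle a,b\rangle$. □

## 4 A Resisting Oracle and its Properties

We first show that every query has an answer whose two components are large and indefinite on a four-dimensional subspace.

**Lemma 4.1.** *Let $F$ be a Euclidean space containing $\mathbb S(Y)$, where $\dim Y$ exceeds a suitable absolute constant. Let $(H,R)$ be a query on $F$ with $R\ne0$. There are orthonormal vectors $p,p',q,q'\in Y$ and vectors $a,b\in F$ such that*

*(i) $a\perp b$, $\|a\|\le2$, $\|b\|\le2$, and $H(s_1a)+s_2b=R$ for some $s_1,s_2>0$;*

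*(ii) the compressions of $a$ and $b$ to $\operatorname{span}(p,p',q,q')$ are within distance $1/100$ of $f$ and $-f$, respectively, where*
$$f=\tfrac12\big(-pp^\top+p'p'^\top+qq^\top-q'q'^\top\big).$$

*Proof.* For $\lambda>0$ put $C_\lambda=(\lambda+H)^{-1}(\lambda-H)$. The identity
$$\|(\lambda+H)z\|^2-\|(\lambda-H)z\|^2=4\lambda\langle z,Hz\rangle$$
gives $\|C_\lambda\|_2<1$. Moreover, $C_\lambda\to-\mathrm{id}$ as $\lambda\to0$ and $C_\lambda\to\mathrm{id}$ as $\lambda\to\infty$.

Let $(p,p',q,q')$ be a uniformly random orthonormal frame in $Y$. Note that $\|f\|=1$. By continuity we can fix $\lambda$ with $\mathbb E\langle f,C_\lambda f\rangle=0$. Let $v$ be the unit vector in the direction of $(\lambda+H)^{-1}R$.

Consider the $4\times4$ matrix of the compression of $C_\lambda f$ in this frame. Changing signs of the frame vectors shows that its mean is diagonal. The permutations of the frame that send $f$ to $\pm f$ show that the mean is a multiple of $\operatorname{diag}(-1,1,1,-1)$. By the choice of $\lambda$, the mean is zero.

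Each entry of this matrix is an $O(1)$-Lipschitz function of the frame. A 1-Lipschitz function of a uniformly random element of $SO(r)$ has variance $O(1/r)$ [11, Chapter 5]. So the compression of $C_\lambda f$ has mean squared norm $O(1/\dim Y)$. The compression of the fixed vector $v$ has mean squared norm at most $4/\dim Y$. We may therefore fix a frame for which both norms are at most $1/300$.

Since $\|C_\lambda f\|<1$, there is $s\in(0,2)$ such that $r=C_\lambda f+sv$ is a unit vector. Put $a=r+f$ and $b=r-f$. Then $a\perp b$, both norms are at most 2, and (ii) holds. Finally,
$$Ha+\lambda b=(\lambda+H)r-(\lambda-H)f=s(\lambda+H)v$$
is a positive multiple of $R$. □

For the rest of this section, $d$ is sufficiently large and $1\le K\le d/8$. Let $\overline M=\mathbb Re^+\oplus M\oplus\mathbb Re^-$ be an orthogonal sum, with $\dim M=d$ and unit vectors $e^\pm$. Let $E$ be a Euclidean space containing $\mathbb S(\overline M)$. When an element of $E$ is used as a matrix, we mean its compression to $\overline M$. Put
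$$\gamma=5\cdot10^4,\qquad \kappa_0=8\exp(36\gamma K/\sqrt d),\qquad \Lambda=4\gamma dK\kappa_0 .$$

We describe a *round* of $K$ answers in $E$, starting from the position $(0,0)$. Step $k$ produces:

- vectors $u_k,w_k$, which are added to $U,W$;
- an orthonormal frame $p_k,p_k',q_k,q_k'$ spanning a subspace $G_k\subseteq M_{k-1}$;
- the subspace $M_k=M_{k-1}\ominus G_k$, and a matrix $\Omega_k\in\mathbb S(M_k)$ with $\Omega_k\succeq\Pi_{M_k}$.

Initially $M_0=M$ and $\Omega_0=\Pi_M$. Step $k$ has three parts.

**(a) Elimination.** Define
$$\mathcal P_k=\mathbb S\big(\operatorname{span}\{e^+,p_l,p_l':l<k\}\oplus M_{k-1}\big)\ominus\mathbb S(M_{k-1}).$$
Define $\mathcal Q_k$ in the same way from $e^-,q_l,q_l'$. These two spaces are orthogonal. Let $\mathcal D_k$ act as $\Lambda$ on $\mathcal P_k$, as $\Lambda^{-1}$ on $\mathcal Q_k$, and as the identity on their orthogonal complement. It preserves the space
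$$F_k=\{p_lp_l^\top,\ q_lq_l^\top:\ l<k\}^\perp\subseteq E.$$
For $a\in F_k$, let $\phi a$ be the unique element of $W^\perp$ in $\mathcal D_ka+\operatorname{span}\{p_lp_l^\top:l<k\}$. Reduce the query to $F_k$ by Lemma 3.2. If $R'=0$, the query has an answer in $U\times W$. In that case give this answer and continue with an arbitrary $R'\neq0$, which only enlarges the position.

**(b) Answer.** Put $\omega_k=4\operatorname{Tr}(\Omega_{k-1})/d$. Let $Y\subseteq M_{k-1}$ be spanned by the eigenvectors of $\Omega_{k-1}$ with eigenvalue at most $\omega_k$. Since $\dim M_{k-1}\ge d/2$, we have $\dim Y\ge d/4$. Lemma 4.1 gives the new frame and vectors $a,b$, and Lemma 3.2 gives the answer.

We scale its two components and subtract elements of the previous $U$ and $W$, obtaining $u_k,w_k$ with
$$\Pi_{F_k}u_k=\mathcal D_ka,\quad \Pi_{F_k}w_k=\mathcal D_k^{-1}b,\quad u_k\perp q_lq_l^\top,\quad w_k\perp p_lp_l^\top\quad(l<k). \tag{4.1}$$

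**(c) Update.** Let $\hat u_k,\hat w_k$ be the compressions of $u_k,w_k$ to $M_{k-1}$. Put
$$B_k=|\hat u_k|+|\hat w_k|,\qquad O_k=\Pi_{M_k}\Omega_{k-1}\Pi_{G_k},$$
$$\Omega_k=\Pi_{M_k}\big(\Omega_{k-1}+2\gamma\omega_kB_k\big)\Pi_{M_k}+O_kO_k^\top/\omega_k .$$

By (4.1) and Lemma 4.1(ii), the matrices $(p_l^\top w_kp_l)_{k,l}$ and $(q_l^\top u_kq_l)_{k,l}$ are triangular, with diagonal entries at least $0.49$. By induction, $\phi$ and the normalization (4.1) are therefore well defined, and $W^\perp$ is the direct sum of $U$ and $\phi F_k$.

We shall use the following consequences of (4.1):
$$\|\Pi_{\mathcal P_k}w_k\|\le2/\Lambda,\qquad \|w_k-\Pi_{\mathcal Q_k}w_k\|\le2,\qquad \|\Pi_{F_k}w_k\|\le2\Lambda, \tag{4.2}$$
$$\|B_k\|_2\le4,\qquad \operatorname{Tr}B_k\le4\sqrt d,\qquad |y^\top w_kz|\le\|y\|_{B_k}\|z\|_{B_k}\quad(y,z\in M_{k-1}). \tag{4.3}$$
They also hold for $u_k$, with $\mathcal P_k$ and $\mathcal Q_k$ exchanged. By this symmetry, it suffices to prove the statements below for $W$.

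The next lemma is the source of the factor $\sqrt n$.

**Lemma 4.2.** *Let $Z\in\mathbb S(G_1\oplus\dots\oplus G_K)$ be positive semidefinite, and let $c_k\ge0$. If*
$$\Pi_{G_k}\bullet Z\le\gamma\,(\Pi_{M_k}B_k\Pi_{M_k})\bullet Z+c_k\qquad(k=1,\dots,K),$$
*then $\operatorname{Tr}Z\le\kappa_0\sum_kc_k$.*

*Proof.* The choice of $Y$ gives $\|\Omega_{k-1}\Pi_{G_k}\|_2\le\omega_k$. Thus $\|O_k\|^2\le4\omega_k^2$, and
$$\operatorname{Tr}\Omega_k\le\operatorname{Tr}\Omega_{k-1}+\omega_k(8\gamma\sqrt d+4)\le(1+36\gamma/\sqrt d)\operatorname{Tr}\Omega_{k-1}.$$
It follows that $2\omega_k\le\kappa_0$. Since $O_k+O_k^\top\preceq\omega_k\Pi_{G_k}+O_kO_k^\top/\omega_k$, we also have
$$\Omega_{k-1}\preceq2\omega_k\Pi_{G_k}+\Pi_{M_k}\Omega_{k-1}\Pi_{M_k}+O_kO_k^\top/\omega_k .$$
The hypothesis now gives $\Omega_{k-1}\bullet Z\le\Omega_k\bullet Z+\kappa_0c_k$. Sum over $k$ and use $\Omega_K\bullet Z=0$. □

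**Lemma 4.3.** *For every $k$ we have $\|u_k\|,\|w_k\|\le14K\kappa_0\Lambda^2$.*

*Proof.* Write $w_k=\Pi_{F_k}w_k+\sum_{j<k}y_jq_jq_j^\top$. For $l<k$, the equation $\langle u_l,w_k\rangle=0$ reads
$$\langle u_l,\Pi_{F_k}w_k\rangle+\sum_{l\le j<k}y_j\,q_j^\top u_lq_j=0 .$$
Since $F_k\subseteq F_l$, the first term is at most $4\Lambda^2$ in absolute value. Therefore
$$|y_l|\le3\sum_{l<j<k}|y_j|\,q_j^\top B_lq_j+12\Lambda^2 .$$
Lemma 4.2, applied to $Z=\sum_j|y_j|q_jq_j^\top$, gives $\sum_j|y_j|\le12K\kappa_0\Lambda^2$. Together with (4.2), this proves the claim. □

Let $P$ be the span of all $p_k,p_k'$, and $Q$ the span of all $q_k,q_k'$. They are orthogonal subspaces of $M$. We now show that a matrix of rank one solves all $K$ equations of the round, and does so nondegenerately.

**Lemma 4.4.** *Let $x_0,s_0\in E\ominus\mathbb S(\overline M)$ have norm at most $d$. At the end of the round there are $\xi\in e^++P$ and $\zeta\in e^-+Q$ such that*

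*(i) $x_0+\xi\xi^\top\perp W$ and $s_0+\zeta\zeta^\top\perp U$;*

*(ii) $\|\xi\|\le\kappa$ and $\|\zeta\|\le\kappa$;*

*(iii) $\|w\|\le\kappa\|\Pi_Pw\xi\|$ for $w\in W$, and $\|u\|\le\kappa\|\Pi_Qu\zeta\|$ for $u\in U$.*

*Here $\kappa\ge d$ depends only on $d$ and $K$, and $\log\kappa=O(\log d+K/\sqrt d)$.*

*Proof.* Write $z^{(k)}=\Pi_{M_k}z$. We look for $\xi=e^++\sum_k(\alpha_kp_k+\alpha_k'p_k')$. The matrix $\xi\xi^\top-\xi^{(k-1)}\xi^{(k-1)\top}$ belongs to $\mathcal P_k$. By (4.2),
$$\langle w_k,x_0+\xi\xi^\top\rangle=\xi^{(k-1)\top}w_k\xi^{(k-1)}+h_k(\xi),$$
where $h_k$ is continuous and
$$|h_k(\xi)|\le2d+2\|\xi\|^2/\Lambda\le3d\qquad\text{if }\|\xi\|^2\le\Lambda. \tag{4.4}$$

Fix $h\in[-3d,3d]^K$. We solve the equations
$$\xi^{(k-1)\top}w_k\xi^{(k-1)}+h_k=0 \tag{4.5}$$
in the order $k=K,\dots,1$. Given $\xi^{(k)}$, put
$$\sigma_k=\big(3d+\|\xi^{(k)}\|_{B_k}^2\big)^{1/2},\qquad \alpha_k'=100\sigma_k,\qquad \alpha_k=t\sigma_k .$$
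By Lemma 4.1(ii) and (4.3), the left side of (4.5), divided by $\sigma_k^2$, differs from $\frac12(t^2-10^4)$ by at most
$$0.01(t^2+10^4)+4(t+100)+1\qquad(t\ge0).$$
It is negative at $t=50$ and positive at $t=200$. Between these values, half of its derivative with respect to $\alpha_k$ is
$$p_k^\top w_k\xi^{(k-1)}\ge(0.49\cdot50-1-2)\sigma_k\ge20\sigma_k . \tag{4.6}$$
There is thus a unique root $t\in[50,200]$, and the resulting vector $\xi(h)$ depends continuously on $h$.

We have $\alpha_k^2+\alpha_k'^2\le\gamma\sigma_k^2$. Lemma 4.2, with $Z=\xi^{(0)}\xi^{(0)\top}$ and $c_k=3\gamma d$, gives
$$\|\xi(h)\|^2\le1+3\gamma dK\kappa_0\le\Lambda .$$
By (4.4), the map $h\mapsto(h_k(\xi(h)))_k$ sends the cube into itself. A fixed point, which exists by Brouwer's theorem, gives (i) with $\|\xi\|^2\le\Lambda$.

For (iii), consider the $K\times K$ matrix $\mathsf J_{kj}=p_j^\top w_k\xi$. Identify $\eta\in\mathbb R^K$ with $\sum_j\eta_jp_j$. As above, (4.2) gives
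$$(\mathsf J\eta)_k=\eta_k\,p_k^\top w_k\xi^{(k-1)}+\eta^{(k)\top}w_k\xi^{(k-1)}+h_k',\qquad |h_k'|\le2\|\eta\|\|\xi\|/\Lambda .$$
Also $\|\xi^{(k-1)}\|_{B_k}\le(2\sqrt\gamma+1)\sigma_k\le450\sigma_k$. Using (4.3), (4.6) and $\sigma_k\ge1$, we obtain
$$\eta_k^2\le\gamma\|\eta^{(k)}\|_{B_k}^2+(\mathsf J\eta)_k^2+4\|\eta\|^2/\Lambda .$$
Apply Lemma 4.2 to $Z=\eta\eta^\top$. Since $4K\kappa_0/\Lambda\le1/2$, it gives $\|\eta\|^2\le2\kappa_0\|\mathsf J\eta\|^2$. The same inequality holds for $\mathsf J^\top$, because $\mathsf J$ is square. For $w=\sum_kc_kw_k$ we therefore have
$$\|\Pi_Pw\xi\|\ge\|\mathsf J^\top c\|\ge\|c\|/\sqrt{2\kappa_0}.$$
By Lemma 4.3, all the claims hold with $\kappa=20(K\kappa_0)^{3/2}\Lambda^2$. □

## 5 Complexity Analysis

We now join $\Theta(n)$ rounds together. Between rounds the oracle changes coordinates. The *congruence* by an invertible matrix $g$ is the substitution
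$$u\mapsto g^{-1}ug^{-\top},\qquad w\mapsto g^\top wg .$$
It sends positions to positions. With $\mathcal GZ=gZg^\top$, it sends the query $(H,R)$ to the query $(\mathcal G^*H\mathcal G,\mathcal G^*R)$. The oracle may therefore work in the new coordinates and translate its answers back.

**Lemma 5.1.** *Let $\Pi\preceq\Gamma$ be orthogonal projections of $\mathbb R^n$. Let $W\subseteq\mathbb S^n$ be a subspace with $\|w\|\le\nu\|\Gamma w\Pi\|$ for all $w\in W$. Suppose that $Z\in\mathbb S^n$ and $\|\Pi_W(\Pi+Z)\|\le\eta\le\nu^{-2}$. Then there is $\Delta=\Gamma\Delta\Pi$ with $\|\Delta\|\le\nu\eta$ and*
$$(I+\Delta)\Pi(I+\Delta)^\top+Z\perp W .$$

*Proof.* On the matrices $\Delta=\Gamma\Delta\Pi$, the map $\Delta\mapsto\Pi_W(\Delta+\Delta^\top)$ has adjoint $w\mapsto2\Gamma w\Pi$. It therefore has a right inverse $\mathcal K$ on $W$ of norm at most $\nu/2$. The map
$$\Delta\mapsto-\mathcal K\,\Pi_W(\Pi+Z+\Delta\Delta^\top)$$
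sends the ball of radius $\nu\eta$ into itself. A Brouwer fixed point has the required property. □

Let $n$ be large and $1\le T\le n^2/100$. Put
$$K=\min\{T,\lfloor n/16\rfloor\},\qquad J=\lceil T/K\rceil,\qquad d=n-2J .$$
Then $J\le n/4$, $d\ge n/2$ and $K\le d/8$. Let $\kappa$ be the number in Lemma 4.4. Since $JK\le2T$ and $J\le1+17T/n$, we have
$$J\log\kappa=O(\log n+T/\sqrt n). \tag{5.1}$$

Take an orthogonal decomposition $\mathbb R^n=Y^+\oplus M\oplus Y^-$, where $\dim M=d$ and $Y^\pm$ has an orthonormal basis $e_1^\pm,\dots,e_J^\pm$. Let $\Pi_j^\pm$ project onto $\operatorname{span}(e_1^\pm,\dots,e_j^\pm)$, and let $\Gamma^\pm$ project onto $Y^\pm\oplus M$. Define
$$\mathcal A_j^\pm=\{Z+Z^\top:\ Z=\Gamma^\pm Z\,\Pi_j^\pm\}.$$
For a tolerance $\delta>0$, we call a position *$j$-stored* if $\Pi_j^+\perp W$, $\Pi_j^-\perp U$, and
$$\operatorname{dist}(w,\mathcal A_j^+)\le\delta\|w\|\quad(w\in W),\qquad \operatorname{dist}(u,\mathcal A_j^-)\le\delta\|u\|\quad(u\in U).$$
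Such a position is almost orthogonal to $\mathbb S(M)$, so the whole of $M$ is available for another round.

**Lemma 5.2.** *There is an absolute constant $C_1$ such that the following holds for $\delta=\kappa^{-C_1}$. From a $j$-stored position with $j<J$, the oracle can answer $K$ queries and then reach a $(j+1)$-stored position by a congruence with $\|g\|_2,\|g^{-1}\|_2\le\kappa^{O(C_1)}$.*

*Proof.* The exponents in $\kappa^{O(1)}$ below do not depend on $C_1$, which is chosen sufficiently large at the end. Write $e^\pm=e_{j+1}^\pm$, and let $\overline M$ be as in Section 4.

*Step 1: playing a round.* Put
$$E=(U+W)^\perp,\qquad E_0=\mathbb S(\overline M)\oplus\mathbb R\Pi_j^+\oplus\mathbb R\Pi_j^- .$$
The first and third summands of $E_0$ are orthogonal to $\mathcal A_j^+$, and the second is orthogonal to $W$. Hence $\|\Pi_Wz\|\le\delta\|z\|$ on $E_0$, and likewise for $U$. Thus $\Pi_E$ differs from the identity on $E_0$ by at most $2\delta$. The polar factor of its restriction is an isometry $\iota:E_0\to E$ with $\|\iota z-z\|\le4\delta\|z\|$.

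Reduce the next $K$ queries to $E$ by Lemma 3.2, with $\phi$ the inclusion. Play a round in $E$, identifying $\mathbb S(\overline M)$ with its image under $\iota$. The new position is $(U\oplus U_1,W\oplus W_1)$, where $(U_1,W_1)$ is the outcome of the round.

Apply Lemma 4.4 with $x_0=\iota\Pi_j^+$ and $s_0=\iota\Pi_j^-$. Since $\iota$ is within $4\delta$ of the inclusion, and $\Pi_j^++\xi\xi^\top\in E_0$, we obtain, for the actual matrices in $\mathbb S^n$,
$$|\langle w,\Pi_j^++\xi\xi^\top\rangle|\le\delta\kappa^{O(1)}\|w\|\qquad(w\in W\oplus W_1), \tag{5.2}$$
$$\|w_1\|\le2\kappa\|\Pi_Pw_1\xi\|\qquad(w_1\in W_1). \tag{5.3}$$

*Step 2: a shear.* Put $y=\xi-e^+\in P$ and $z=\zeta-e^-\in Q$. Since $y\perp z$, the matrix
$$g_0=I+ye^{+\top}-e^-z^\top\qquad\text{satisfies}\qquad g_0^{-\top}=I+ze^{-\top}-e^+y^\top .$$
Thus the symmetry between $U$ and $W$ is preserved. Both matrices have operator norm at most $3\kappa$, and
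$$g_0e^+=\xi,\qquad g_0\Pi_P=\Pi_P,\qquad g_0\Pi_j^+=\Pi_j^+ .$$

Let $w=w_0+w_1$ with $w_0\in W$ and $w_1\in W_1$. Put $\tilde w=g_0^\top wg_0$ and $\alpha=\|\Gamma^+\tilde w\Pi_{j+1}^+\|$. We have $\Pi_P\tilde we^+=\Pi_Pw\xi$ and $\|\Pi_Pw_0\xi\|\le\delta\kappa\|w_0\|$. By (5.3),
$$\|w_1\|\le2\kappa\big(\alpha+\delta\kappa\|w_0\|\big). \tag{5.4}$$

Next,
$$\Gamma^+g_0^\top w_0\Pi_j^+=(I+e^+y^\top)\,\Gamma^+w_0\Pi_j^+-ze^{-\top}w_0\Pi_j^+ .$$
The old position is $j$-stored, so $\|\Gamma^+w_0\Pi_j^+\|\ge\|w_0\|/2$. The first term on the right therefore has norm at least $\|w_0\|/(4\kappa)$. The second has norm at most $\delta\kappa\|w_0\|$. Hence
$$\|w_0\|\le8\kappa\big(\alpha+3\kappa\|w_1\|\big). \tag{5.5}$$

For large $C_1$, (5.4) and (5.5) give $\|w\|\le\kappa^{O(1)}\alpha$. Also $g_0\Pi_{j+1}^+g_0^\top=\Pi_j^++\xi\xi^\top$. With (5.2), we conclude that
$$\|\tilde w\|\le\kappa^{O(1)}\|\Gamma^+\tilde w\Pi_{j+1}^+\|,\qquad |\langle\tilde w,\Pi_{j+1}^+\rangle|\le\delta\kappa^{O(1)}\|\tilde w\|. \tag{5.6}$$
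The same holds on the transformed space $U\oplus U_1$, with $-$ in place of $+$. From now on $(U,W)$ denotes the new position in the current coordinates.

*Step 3: exact orthogonality.* By (5.6), Lemma 5.1 applies with $Z=0$. It gives $\Delta=\Gamma^+\Delta\Pi_{j+1}^+$, of norm at most $\delta\kappa^{O(1)}$, such that $\Pi_{j+1}^+\perp W$ after the congruence by $g_1=I+\Delta$. This changes every vector by a relative amount $\delta\kappa^{O(1)}$, so estimates of the form (5.6) persist for both spaces.

In the same way, a congruence with $g_2^{-\top}=I+\Delta'$, where $\Delta'=\Gamma^-\Delta'\Pi_{j+1}^-$, achieves $\Pi_{j+1}^-\perp U$. Since $\Gamma^-\Pi_{j+1}^+=0$, we have $g_2\Pi_{j+1}^+=\Pi_{j+1}^+$. The relation $\Pi_{j+1}^+\perp W$ is therefore preserved. The first estimate in (5.6) again persists for both spaces.

*Step 4: scaling.* For $\beta\ge1$, let $g_3$ be the identity on $M$, and let
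$$g_3e_i^\pm=\beta^{\pm3}e_i^\pm\quad(i\le j+1),\qquad g_3e_i^\pm=\beta^{\pm1}e_i^\pm\quad(i>j+1).$$
This congruence preserves both orthogonality relations. It multiplies the entries of $w$ that belong to $\mathcal A_{j+1}^+$ by at least $\beta^3$, and all other entries by at most $\beta^2$. By (5.6), the relative distance of $w$ from $\mathcal A_{j+1}^+$ becomes at most $\kappa^{O(1)}/\beta$. The same holds for $U$. Taking $\beta=\kappa^{O(1)}/\delta$ and $g=g_0g_1g_2g_3$ proves the lemma. □

### 5.1 Complexity of the generic algorithm

#### 5.1.1 Feasibility bound

**Theorem 5.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $n$ be sufficiently large and $1\le T\le n^2/100$. An oracle can answer any $T$ adaptive queries on $\mathbb S^n$ so that, for the final position $(U,W)$, there are $X\in W^\perp$ and $S\in U^\perp$ with*
$$\operatorname{Tr}X=1,\qquad X\succeq\big(ne^{T/\sqrt n}\big)^{-C_0}I,\qquad S\succeq0,\quad S\ne0 .$$
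*We may take $\dim U\le T$ and $\dim W\le T$.*

*Proof.* The position $(0,0)$ is $0$-stored. Apply Lemma 5.2 $J$ times, adding dummy queries if necessary. The product $g$ of all the congruences satisfies $\|g\|_2,\|g^{-1}\|_2\le\kappa^{O(J)}$.

In the final coordinates, $\Pi_J^+\perp W$ and $\|w\|\le2\|\Gamma^+w\Pi_J^+\|$ on $W$. Apply Lemma 5.1 with $\nu=2$, $\eta=1/4$ and $Z=I/(4\sqrt n)$. It gives $X'\perp W$ with $I/(4\sqrt n)\preceq X'\preceq3I$.

In the original coordinates, take
$$X=\frac{gX'g^\top}{\operatorname{Tr}(gX'g^\top)},\qquad S=g^{-\top}\Pi_J^-g^{-1}.$$
Then $X\succeq\kappa^{-O(J)}I$, and (5.1) gives the stated bound. Finally, replace $U$ and $W$ by the spans of the components of the $T$ actual answers. □

#### 5.1.2 Total bound

**Theorem 5.4.** *There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $1\le m<N$ and $0<\varepsilon\le n^{-C}$, the deterministic Newton-system complexity of (2.1) is*
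$$\mathcal T(n,m,\varepsilon)=\Theta\Big(\min\Big\{m,\ N-m,\ \sqrt n\log\frac n\varepsilon\Big\}\Big).$$

*Proof.* The upper bound is Lemma 3.1. Put $C=2C_0$, and let $T$ be an integer with
$$1\le T\le\min\Big\{m-1,\ N-m-2,\ \frac{(n-1)^2}{100},\ \frac{\sqrt n\log(1/\varepsilon)}{4C_0}\Big\}. \tag{5.7}$$
We show that $T$ queries are insufficient. Since $\mathcal T\ge1$ and $\log(n/\varepsilon)\le2\log(1/\varepsilon)$, this proves the theorem.

Let $N'=N-n$ be the dimension of $\mathbb S^{n-1}$. By (5.7), we can write $N-m=\ell+r+1$ with integers
$$T+1\le\ell\le N'-T-1,\qquad 0\le r\le n-1 .$$
Fix an $r$-dimensional space $\mathcal R\subseteq\mathbb S^n$ of matrices supported on the off-diagonal part of the last row and column. Put
$$U_0=\mathbb R\operatorname{diag}(I_{n-1},0)\oplus\mathcal R,\qquad \phi Z=\operatorname{diag}(Z,-\operatorname{Tr}Z)\quad(Z\in\mathbb S^{n-1}).$$
To each $\ell$-dimensional subspace $L'\subseteq\mathbb S^{n-1}$ we associate $L=U_0+\phi L'$, which has codimension $m$.

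Apply Lemma 3.2 to the position $\big(U_0,(U_0+\phi\,\mathbb S^{n-1})^\perp\big)$. If $(a,b)$ answers the reduced query for $L'$, then the corresponding pair $(u,w)$ lies in $L\times L^\perp$. Hence each query for $L$ is simulated by one query for $L'$, by a rule that does not depend on $L'$.

A matrix in $I+L$ has diagonal blocks $(1-t)I+Z$ and $1-\operatorname{Tr}Z$, with $Z\in L'$ and $t\in\mathbb R$. Its trace is $n-(n-1)t$. Deleting its component in $\mathcal R$ preserves feasibility. The optimal value of (2.1) is therefore
$$1-(n-1)\rho(L'),\qquad \rho(L')=\max\{\lambda_{\min}(Z):\ Z\in L',\ \operatorname{Tr}Z\le1\}.$$

Answer the $T$ reduced queries by Theorem 5.3 in order $n-1$, obtaining $U,W,X,S$. By the bounds on $\ell$, there are $\ell$-dimensional subspaces $L_1',L_2'$ with
$$U+\mathbb RX\subseteq L_1'\subseteq W^\perp,\qquad U\subseteq L_2'\subseteq(W+\mathbb RS)^\perp .$$
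The algorithm receives the same answers for both, so it returns the same pair.

The space $L_2'$ is orthogonal to $S$ and contains no positive definite matrix. Thus $\rho(L_2')=0$. On the other hand,
$$\rho(L_1')\ge n^{-C_0}e^{-2C_0T/\sqrt n}\ge\sqrt\varepsilon\cdot\sqrt\varepsilon=\varepsilon .$$
The two optimal values differ by at least $(n-1)\varepsilon>\varepsilon$. No pair can be feasible with gap at most $\varepsilon$ for both problems. □

**Corollary 5.5.** *Suppose that an algorithm as in Section 3 uses at most $a(n)+b(n)\log\frac n\varepsilon$ systems for all $m$ and all $\varepsilon\le1$, where $a,b\ge0$. Then $a(n)/n^2+b(n)/\sqrt n=\Omega(1)$.*

*Proof.* Apply Theorem 5.4 with $m=\lfloor N/2\rfloor$ and $\log(n/\varepsilon)=n^{3/2}$. □

For LO, by contrast, Lemma 3.1 allows $a(n)=n/2$ and $b(n)=0$.

**Remark 5.6.** The bounds of order $\sqrt m$, up to logarithmic factors, of Lee and Sidford [10] for LO and of Song and Zhang [19] for SDO do not contradict Theorem 5.4. Those methods compute weights from the constraints, directly or by random sketches. For $m=\lfloor\sqrt n\rfloor$ and $\varepsilon\le n^{-C}$, the theorem shows that any deterministic substitute for SDO based on the systems (2.2) alone needs $\Omega(m)$ of them.

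## 6 An Explicit Example

Theorem 5.4 assumes $\varepsilon\le n^{-C}$, and its hard problem depends on the algorithm. For kernel-function algorithms, one fixed problem covers the remaining accuracies.

By a *kernel step* we mean the replacement of $(X,S)$ by a positive definite pair $(X+\alpha\Delta X,S+\alpha'\Delta S)$, where the direction is given by (2.2) and (2.3). The function $\psi$ and the numbers $\mu,\alpha,\alpha'$ may change at each step. In Theorem 6.2 they may even be random, or chosen with full knowledge of the data.

**Example 6.1.** Let $n\ge4$ and $m=\lfloor n/4\rfloor$. We identify vectors with diagonal matrices. Let $e_i$ be the coordinate vectors, $\mathbf 1$ the vector of ones, and $n_j=n-2j$. Define $g_0=\mathbf 1/\sqrt n$ and, for $1\le j\le m$,
$$f_j=\frac{e_{2j-1}-e_{2j}}{\sqrt2},\qquad g_j=c_j\Big(\frac{e_{2j-1}+e_{2j}}2-\frac1{n_j}\sum_{i>2j}e_i\Big),\qquad c_j=\Big(\frac12+\frac1{n_j}\Big)^{-1/2}.$$
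These vectors are orthonormal. Consider (2.1) with $A_j=g_{j-1}-f_j$ for $j=1,\dots,m$. Note that $g_{j-1}+f_j\in L$.

**Theorem 6.2.** *In Example 6.1, after any $k\le m$ kernel steps from $(I,I)$,*
$$X\bullet S\ge\frac n2\,e^{-8k/\sqrt n}.$$

*Proof.* We may assume $k\ge1$. Let $\mathcal U_i=\operatorname{span}\{g_{j-1},f_j:1\le j\le i\}$. Then $\mathcal V_i=\mathcal U_i+\mathbb Rg_i$ is the algebra of vectors that are constant on the indices greater than $2i$.

We claim that $X-I,S-I\in\mathcal U_i$ after $i$ steps. Suppose that this holds for some $i<m$. Then $X,S\in\mathcal V_i$. In (2.3) we have $R\in\mathcal V_i$, and $H$ acts on diagonal matrices as multiplication by an element of $\mathcal V_i$. Hence $H$ preserves $\mathcal U_{i+1}=\mathcal V_i+\mathbb Rf_{i+1}$. This space is the orthogonal sum of its intersections with $L$ and $L^\perp$. System (2.2) therefore has a solution in it, and uniqueness proves the claim.

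Let $\tilde s=\sigma_1e_1+\sum_{j=2}^k\sigma_je_{2j}$, and put $\Sigma_j=\sum_{j<i\le k}\sigma_i$. We define the positive numbers $\sigma_j$ by
$$\sigma_j=\sqrt{1+2/n_j}\;\sigma_{j+1}+\frac{2\Sigma_j}{n_j}\quad(1\le j<k),\qquad \frac{\sigma_1}{\sqrt2}+\frac{\Sigma_0}{\sqrt n}=\sqrt n . \tag{6.1}$$
These equations say that $\tilde s-\mathbf 1$ is orthogonal to $g_{j-1}+f_j$ for $j\le k$, that is, to $L\cap\mathcal U_k$.

Let $\tilde x$ be obtained from $\tilde s$ by exchanging the coordinates $2j-1$ and $2j$ for every $j\le m$. This exchange fixes each $g_j$ and negates each $f_j$. Hence $\tilde x-\mathbf 1\perp L^\perp\cap\mathcal U_k$. Both $\tilde x-\mathbf 1$ and $\tilde s-\mathbf 1$ lie in $\mathcal V_k$ and have the component $c_k\sigma_k/2$ along $g_k$. Since $\langle\tilde x,\tilde s\rangle=0$, we get
$$n-2\Sigma_0=\langle\tilde x-\mathbf 1,\tilde s-\mathbf 1\rangle=c_k^2\sigma_k^2/4\ge\sigma_k^2/4 .$$

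By the claim, $0\le\langle X,\tilde s\rangle=\operatorname{Tr}X+\Sigma_0-n$. The same holds for $S$ and $\tilde x$. Thus
$$X\bullet S\ge n-2\Sigma_0\ge\sigma_k^2/4 .$$

It remains to bound $\sigma_k$. Put $h=2/\sqrt n$ and $\Phi_j=\sigma_j+h\Sigma_{j-1}$. Since $n_j\ge n/2$, (6.1) gives $\sigma_j\le(1+h)\sigma_{j+1}+h^2\Sigma_j$. Consequently,
$$\Phi_j\le(1+h)(\sigma_j+h\Sigma_j)\le(1+h)^2\Phi_{j+1}.$$
We also have $\Phi_1\ge\sqrt{2n}$ and $\Phi_k=(1+h)\sigma_k$. Therefore $\sigma_k\ge\sqrt{2n}\,e^{-4k/\sqrt n}$, as required. □

**Corollary 6.3.** *Consider an algorithm that starts at $(I,I)$ and makes kernel steps. Suppose that it chooses its kernels, barrier parameters and step sizes deterministically from the iterates and directions computed so far. For large $n$ and every $0<\varepsilon\le n/4$, there is a problem (2.1) of order $n$ on which it needs*
$$\Omega\Big(\min\Big\{n^2,\ \sqrt n\log\frac n\varepsilon\Big\}\Big)$$
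*steps to reach $X\bullet S\le\varepsilon$.*

*Proof.* For $\varepsilon\le n^{-C}$, use Theorem 5.4 with $m=\lfloor N/2\rfloor$. Otherwise $\sqrt n\log(n/\varepsilon)=O(\sqrt n\log n)$, which is less than $n/4$ for large $n$. Theorem 6.2 then gives the bound, since $\log\frac n{2\varepsilon}\ge\frac12\log\frac n\varepsilon$. □

This applies to the algorithm of [21] for all values of its parameters, with its default step size or with exact line search.

## 7 Conclusion

For $\varepsilon\le n^{-C}$, we have found the deterministic Newton-system complexity of SDO up to a constant factor, jointly in $n$, $m$ and $\varepsilon$. Within this model, no kernel function, scaling, corrector or use of earlier directions improves on $\sqrt n\log\frac n\varepsilon$ before that number reaches the order of $\min\{m,N-m\}$. The equal iteration bounds for LO and SDO thus conceal a difference: the complexity levels off at order $n$ for LO at the latest, and at order $n^2$ for SDO.

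Theorem 5.4 does not cover randomized algorithms, or algorithms that use the matrices $A_i$ in other ways. For $\varepsilon>n^{-C}$, our lower bound is proved only for kernel steps. We do not know whether (1.1) also holds for randomized algorithms when $m$ and $N-m$ are of order $n^2$.

## References

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, Complementarity and nondegeneracy in semidefinite programming, *Mathematical Programming* 77 (1997) 111–128.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[3] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186, 2022.

[4] Y.Q. Bai, M. El Ghami and C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM Journal on Optimization* 15 (2004) 101–128.

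[5] A.I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete and Computational Geometry* 13 (1995) 189–202.

[6] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, in: *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[7] E. de Klerk, *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*, Kluwer, 2002.

[8] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[9] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Mathematical Programming* 113 (2008) 1–14.

[10] Y.T. Lee and A. Sidford, Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033, 2019.

[11] E.S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

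[12] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29 (1962) 341–346.

[13] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] Y. Nesterov and M.J. Todd, Primal-dual interior-point methods for self-scaled cones, *SIAM Journal on Optimization* 8 (1998) 324–364.

[16] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Mathematics of Operations Research* 23 (1998) 339–358.

[17] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, 2002.

[18] F. Permenter and P.A. Parrilo, Dimension reduction for semidefinite programs via Jordan algebras, *Mathematical Programming* 181 (2020) 51–84.

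[19] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757, 2026.

[20] M.J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research* 62 (1996) 233–252.

[21] A. Zerari, D. Benterki and A. Yassine, An efficient parameterized logarithmic kernel function for semidefinite optimization, *Pacific Journal of Optimization* 19 (2023) 1–20.
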